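\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{metaTheorem}[theorem]{Meta-Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Coef}{\mathcal{C}}
\newcommand{\Feas}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\ns}[2]{\|#1\|^{\mathrm s}_{#2}}
\newcommand{\nw}[2]{\|#1\|^{\mathrm w}_{#2}}
\newcommand{\step}[1]{\par\vspace{5pt}\noindent\textbf{#1}}
\DeclareMathOperator{\dv}{div}

\title{Learning Elliptic Solution Operators with Rough Coefficients\\ from a Bounded Number of Solutions}
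\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the solution operator of a second-order elliptic equation with unknown, bounded and measurable drift and diffusion coefficients can be learned to any precision $\varepsilon$ from a number of solutions which does not depend on $\varepsilon$. The best earlier bound known to us is $O(\log^{n+1}(1/\varepsilon))$ in dimension $n$, for self-adjoint equations. Our result needs neither self-adjointness nor access to the adjoint. Following an idea of Bonalli and Rudi for Fokker-Planck equations, we fit the equation to the observed solutions through a convex program, without trying to identify its coefficients. A multiscale argument shows that every operator which passes this fit predicts all other solutions. It suffices to observe polynomially many local averages, with polynomially small errors, and to solve one semi-definite program.
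\end{abstract}

\section{Introduction}

Consider a diffusion process
\begin{equation}\label{eq:SDE}
\mathrm{d}X(t)=(b+\dv a)(X(t))\dd t+\sqrt{(a+a^\top)(X(t))}\dd W_t ,
\end{equation}
killed at its exit time $\tau_\Omega$ from $\Omega\triangleq(0,1)^n$. Here, $a:\Omega\to\R^{n\times n}$, $b:\Omega\to\R^n$, and $(\dv a)_k\triangleq\sum_i\partial_ia_{ik}$. Given a running cost $f$, the expected cost $u(x)=\E_x\int_0^{\tau_\Omega}f(X(t))\dd t$ solves the \emph{Kolmogorov equation}
\begin{equation}\label{eq:PDE}
L^{a,b}u\triangleq-\dv(a\nabla u)-b\cdot\nabla u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
We work with the weak form of \eqref{eq:PDE}, which remains meaningful when $a$ and $b$ are only bounded and measurable, as in composite or porous media.

When the coefficients are unknown, one would like to learn the \emph{solution operator} $G:f\mapsto u$ from a few pairs $(f,u)$. Each pair costs an experiment or a simulation. A basic question in operator learning is therefore how many pairs are needed to recover $G$ up to an error $\varepsilon$ in the $L^2$ operator norm.

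\subsection{Related Work}

For self-adjoint equations, Lin, Lu, and Ying \cite{LLY} proposed to exploit the hierarchical low-rank structure of $G$. Boull\'e and Townsend \cite{BT} proved a bound of $O(\varepsilon^{-6}\log^4(1/\varepsilon))$ pairs in dimension three. Sch\"afer and Owhadi \cite{SO} obtained $O(\log^{n+1}(1/\varepsilon))$ pairs through sparse Cholesky factors, and Boull\'e, Halikias, and Townsend \cite{BHT} obtained a polylogarithmic bound with random sources. These methods use both the columns and the rows of $G$. If $G$ is not self-adjoint they need solutions of the adjoint equation, which experiments rarely provide. Boull\'e, Halikias, Otto, and Townsend \cite{BHOT} asked whether data-efficient learning is possible without the adjoint, and proved bounds which are algebraic in $1/\varepsilon$. To the best of our knowledge, the optimal dependence on $\varepsilon$ has remained open, with or without the adjoint.

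A second group of works identifies the coefficients from finitely many solutions. This has been done for scalar coefficients with some regularity \cite{Ale,BCDPW} and for regular matrix coefficients \cite{BU}; see also \cite{YL} for the identification of smooth diffusions from one flow of marginals. Uniformly stable identification in $L^p$ is impossible for measurable matrix coefficients, because of homogenization. In a related direction, Owhadi and Zhang \cite{OZ} upscale a \emph{known} rough operator from $n$ solutions, under a Cordes-type condition.

Our starting point is the work of Bonalli and Rudi \cite{BR} on learning stochastic differential equations from samples of their marginals. They estimate the density, minimize the residual of the Fokker-Planck equation over a convex set of coefficients, and turn a small residual into a small density error by an energy estimate. The coefficients are never identified. Their guarantee concerns the one flow which was observed. Convex residual minimization also has a long history in parameter identification \cite{KL}, and quasi-local coarse models were fitted to data numerically in \cite{CMP}.

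\subsection{Outline and Contributions}

We show that, for \eqref{eq:PDE}, a fit of this type to a \emph{bounded} number of solutions is accurate on \emph{all} solutions. The method has two steps.

\step{A. Observing the responses to $K$ multiscale random sources.}
We draw independent sources $f^1,\dots,f^K$ from one Gaussian measure on $L^2(\Omega)$, and we observe $u^i=Gf^i$ up to some error. The number $K$ and the measure depend only on the dimension and on the ellipticity bounds.

\step{B. Fitting the Kolmogorov equation to the observations.}
We minimize $\sum_i\|L\widehat u^i-f^i\|^2$, in a suitable norm, over a convex set of elliptic operators $L$. This set consists either of the operators $L^{a,b}$, or of matrices on a grid subject to semi-definite constraints.

\begin{metaTheorem}
There are $K\in\mathbb N$ and $\gamma>0$, depending only on $n$ and on the ellipticity bounds, such that the following holds. For every $G$, with probability at least $1-\delta$, every other solution operator $G'$ with the same bounds satisfies
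\[
\|G-G'\|_{L^2\to L^2}\le C\delta^{-2}\max_{i\le K}\|Gf^i-G'f^i\|_{L^2}^{\gamma}.
\]
Moreover, a semi-definite program recovers $G$ with error $O(\delta^{-2}\varepsilon)$ from $O(\varepsilon^{-2n})$ cell averages of $u^1,\dots,u^K$, each known up to an error of order $\varepsilon^{1/\gamma}$.
\end{metaTheorem}

Precise statements are Theorems \ref{thm:holder}, \ref{thm:LP}, and \ref{thm:LPJ}. They settle the dependence on $\varepsilon$ of the number of solutions, and they show that the adjoint is not needed.

The proof compares the coarse-grained versions of two operators on a sequence of grids. Each row of their difference decays exponentially but has unboundedly many entries, so $K$ equations on a single grid do not determine it. However, passing to a coarser grid improves the rate of decay, measured in cells. The $K$ equations then reduce the error by a constant factor on each grid, and these factors multiply. The main difficulty is to use the same $K$ sources on all grids, since the response to their coarse components can mask the response to their fine ones. We show that this happens on few grids.

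\subsection{Paper Organization}

Section \ref{sec:not} fixes the notation. Section \ref{sec:coarse} states the facts on coarse-graining which we need; they are proved in Section \ref{sec:details}. Section \ref{sec:local} concerns local norms. The main results are in Section \ref{sec:learn}, their computational cost is discussed in Section \ref{sec:comp}, and Section \ref{sec:concl} lists open questions.

\section{Notation and Preliminary Results}\label{sec:not}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and for the corresponding operator norm. We set $H\triangleq H^1_0(\Omega)$, with norm $\|\nabla u\|$ and dual $H^*$, and $\D v\triangleq(\nabla v,v)$. Given $0<\alpha\le1\le\beta$, the class of coefficients is the convex, weak-$*$ compact set
\[
\Coef\triangleq\Big\{(a,b)\in L^\infty:\ |a|+|b|\le\beta\text{ a.e.},\quad \scal{L^{a,b}u}{u}\ge\alpha\|\nabla u\|^2\ \text{ for }u\in H\Big\}.
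\]
The matrix $a$ need not be symmetric.

For $j\ge0$, we split $\Omega$ into half-open cubic cells of side $h_j\triangleq4^{-j}$. The space of cellwise constant functions is $V_j$, and $\Pi_j$ is the orthogonal projection onto it. By the Poincar\'e inequality,
\begin{equation}\label{eq:poinc}
\|u-\Pi_ju\|\le h_j\|\nabla u\|,\qquad u\in H .
\end{equation}
For $\kappa>0$, we use the family of weights
\[
\W_j(\kappa)\triangleq\big\{y\mapsto e^{t|y-x|_\infty}:\ x\in\overline\Omega,\ |t|\le\kappa/h_j\big\}.
\]

We also need a standard interpolation operator $I_j:L^2\to H$. Take the continuous, cellwise multilinear function which vanishes at the boundary vertices, and whose value at an interior vertex is the mean of $u$ over the adjacent cells. To obtain $I_ju$, add on each cell the multiple of the rescaled bubble $\prod_iy_i(1-y_i)$ which restores the cell average of $u$. Thus $I_j\Pi_j=I_j$ and $\Pi_jI_j=\Pi_j$. On a cell $c$, the function $I_ju$ depends only on the restriction of $u$ to the union $c^*$ of the cells touching $c$.

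\begin{lemma}\label{lem:I}
There is $C=C(n)$ such that, for $g\in L^2$, $u\in H$, and $w\in\W_j(1)$,
\[
\|\D I_jg\|\le Ch_j^{-1}\|g\|,\qquad\|wI_jg\|\le C\|wg\|,\qquad\|w\nabla I_ju\|\le C\|w\nabla u\| .
\]
\end{lemma}

\begin{proof}
Scaling gives $\|I_jg\|_{L^2(c)}+h_j\|\nabla I_jg\|_{L^2(c)}\le C\|g\|_{L^2(c^*)}$. If $c$ does not touch $\partial\Omega$, then $I_j$ reproduces constants on $c$, and we apply the Poincar\'e inequality on $c^*$. Otherwise, $u$ vanishes on a face of $c^*$, and we apply the Friedrichs inequality. In both cases $\|\nabla I_ju\|_{L^2(c)}\le C\|\nabla u\|_{L^2(c^*)}$. Since $w$ varies by a bounded factor on $c^*$, it remains to sum over $c$.
\end{proof}

\section{Kolmogorov Equations and Their Coarse-Graining}\label{sec:coarse}

The following class covers both differential operators and the grid models which we fit.

\begin{definition}\label{def:adm}
Let $J\in\mathbb N$ and $0<\kappa\le1$. A linear operator $L:H\to H^*$ is \emph{$J$-admissible} with parameters $(\alpha,\beta,\kappa)$ if, for all $u,v\in H$ and $w\in\W_J(\kappa)$,
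\[
\scal{Lu}{u}\ge\alpha\|\nabla u\|^2,\qquad|\scal{Lu}{v}|\le\beta\|w\nabla u\|\,\|w^{-1}\D v\| .
\]
\end{definition}

For $(a,b)\in\Coef$, the operator $L^{a,b}$ is $J$-admissible with parameters $(\alpha,\beta,1)$, for every $J$. Given an admissible $L$, we set $G\triangleq L^{-1}$ and
\[
B_j\triangleq\Pi_jG|_{V_j},\qquad A_j\triangleq B_j^{-1},\qquad P_j\triangleq GA_j\Pi_j,\qquad Q_j\triangleq A_j\Pi_jG .
\]
The matrix $A_j$ is the coarse-grained operator. Primes will denote the same objects for a second operator $L'$. The next result is a version of the exponential localization estimates of numerical homogenization \cite{MP,Owh}.

\begin{theorem}\label{thm:coarse}
There are $C\ge2$ and $0<\lambda\le\kappa/8$, depending only on $(n,\alpha,\beta,\kappa)$, such that the following holds for every $J$-admissible $L$ and $0\le j\le J$. The operator $B_j$ is invertible, and
\begin{equation}\label{eq:basic}
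\|G\|\le C,\qquad\|G-B_j\Pi_j\|\le Ch_j,\qquad\|A_j\|\le Ch_j^{-2}.
\end{equation}
For $w\in\W_j(8\lambda)$, $u\in H$, $f\in L^2$, and $g,g'\in V_j$,
\begin{gather}
\|w\nabla P_ju\|\le C\|w\nabla u\|,\qquad\|wQ_jf\|\le C\|wf\|,\label{eq:PQ}\\
\scal{A_jg}{g}\ge C^{-1}\|\nabla I_jg\|^2,\qquad|\scal{A_jg}{g'}|\le C\|w\nabla I_jg\|\,\|w^{-1}\D I_jg'\| .\label{eq:A}
\end{gather}
\end{theorem}

Let $C_1,\lambda_1$ be these constants for the parameters $(\alpha,\beta,1)$. We denote by $\Feas_J$ the compact convex set of linear maps $A:V_J\to V_J$ which satisfy \eqref{eq:A}, with $j=J$ and $C=C_1$, for the finitely many weights $w\in\W_J(8\lambda_1)$ whose point $x$ is the center of a cell of level $J$ and whose rate $t$ is an integer. Thus $\Feas_J$ contains the matrix $A_J$ of every $(a,b)\in\Coef$. Conversely:

\begin{lemma}\label{lem:lift}
There are parameters $(\alpha',\beta',\kappa')$, depending only on $(n,\alpha,\beta)$, with $\alpha'\le\alpha$ and $\beta'\ge\beta$, such that every $A\in\Feas_J$ is the matrix $A'_J$ of an operator $L'$ which is $J$-admissible with these parameters.
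\end{lemma}

In Sections \ref{sec:local}--\ref{sec:comp}, admissibility refers to $(\alpha',\beta',\kappa')$, and $\lambda$ is the corresponding constant of Theorem \ref{thm:coarse}. The constants $c,C>0$ may change from line to line, and depend only on $(n,\alpha,\beta)$.

\section{Useful Results on Local Norms}\label{sec:local}

For $x\in\Omega$, we equip $V_j$ with a global, a strong, and a weak Hilbert norm:
\begin{gather*}
|g|_j\triangleq h_j^{-n/2}\|\nabla I_jg\|,\\
\ns{g}{j,x}\triangleq h_j^{-n/2}\big\|e^{-\lambda|\cdot-x|_\infty/h_j}\nabla I_jg\big\|,\qquad
\nw{g}{j,x}\triangleq h_j^{-n/2}\big\|e^{-4\lambda|\cdot-x|_\infty/h_j}\nabla I_jg\big\| .
\end{gather*}
Clearly, $\nw{g}{j,x}\le\ns{g}{j,x}\le|g|_j$. The weak norm of level $j$ has the same weight as the strong norm of level $j+1$.

We write $s_1(T)\ge s_2(T)\ge\dots$ for the singular values of a linear map between Euclidean spaces. We recall the inequalities of Horn and Weyl \cite[Section 3.3]{HJ}:
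\begin{equation}\label{eq:horn}
\prod_{i\le m}s_i(TT')\le\prod_{i\le m}s_i(T)s_i(T'),\qquad s_i(T+T')\le s_i(T)+s_1(T').
\end{equation}

\begin{lemma}\label{lem:sing}
The identity maps of $V_j$ from the global to the strong norm, and from the strong to the weak norm, have singular values $s_i\le C\exp(-c\,i^{1/n})$.
\end{lemma}

\begin{proof}
Let $l\in\mathbb N$. The functions $g$ which vanish on every cell within distance $(l+2)h_j$ of $x$ form a subspace of codimension at most $(2l+6)^n$. For these functions, $I_jg$ vanishes within distance $lh_j$ of $x$. Both maps thus have norm at most $e^{-\lambda l}$ on this subspace, and the min-max principle concludes.
\end{proof}

For $R\ge1$, let $V_{j,x,R}\subseteq V_j$ be spanned by the cells which meet the cube $\square_{2R}$, where $\square_r\triangleq\{y\in\R^n:|y-x|_\infty<rh_j\}$. Its dimension is at most $(4R+2)^n$.

\begin{lemma}\label{lem:cut}
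If $\ns{g}{j,x}\le1$, there is $g_1\in V_{j,x,R}$ with $|g_1|_j\le Ce^{3\lambda R}$ and $\nw{g-g_1}{j,x}\le Ce^{-\lambda R}$.
\end{lemma}

\begin{proof}
Extend $u\triangleq I_jg$ by zero outside $\Omega$. If $\square_{2R}\subseteq\Omega$, let $\bar u$ be the mean of $u$ over $\square_{3R}$. Otherwise, let $\bar u=0$; in this case $u$ vanishes on at least one sixth of $\square_{3R}$. In both cases,
\[
\|u-\bar u\|_{L^2(\square_{3R})}\le CRh_j\|\nabla u\|_{L^2(\square_{3R})}.
\]
Take a cut-off $0\le\chi\le1$ which equals $1$ on $\square_R$, vanishes outside $\square_{2R}$, and satisfies $|\nabla\chi|\le1/(Rh_j)$. Then $u_1\triangleq\chi(u-\bar u)\in H$ and $\|\nabla u_1\|\le Ch_j^{n/2}e^{3\lambda R}$. Moreover, $\nabla(u-u_1)=0$ on $\square_R$. Set $g_1\triangleq\Pi_ju_1$. Lemma \ref{lem:I} gives the first bound, as well as
\[
\nw{g-g_1}{j,x}\le C\big(e^{-3\lambda R}+e^{-4\lambda R}e^{3\lambda R}\big).\qedhere
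\]
\end{proof}

\section{Learning Solution Operators}\label{sec:learn}

Our only hypothesis is the following.

\begin{itemize}
\item[$(A)$] The bounds $\alpha,\beta$ are known, and the unknown operator is $L=L^{a_*,b_*}$ for some $(a_*,b_*)\in\Coef$.
\end{itemize}

We first prove that a small residual on $K$ random sources controls the whole solution operator. We then apply this to an infinite-dimensional and to a finite-dimensional learning problem.

\subsection{From finitely many solutions to all solutions}

Let $N_j$ be the positive-definite operator on $V_j$ with $\scal{N_jg}{g}=\|\nabla I_jg\|^2$. For $j\ge1$ and $i=1,\dots,K$, where $K\ge8$, let $Z_j^i$ be independent standard Gaussian vectors of the Euclidean space $(V_j,|\cdot|_j)$. The sources, their truncations, and the solutions are
\begin{equation}\label{eq:sources}
f^i\triangleq\sum_{j\ge1}K^{-j}N_jZ^i_j,\qquad f^i_J\triangleq\sum_{j=1}^JK^{-j}N_jZ^i_j\in V_J,\qquad u^i\triangleq Gf^i .
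\end{equation}
Since $\E\|N_jZ^i_j\|^2=h_j^n\operatorname{tr}N_j\le C16^j$, the series converges in $L^2$ almost surely.

\begin{theorem}\label{thm:core}
There are $K$ and $C$, depending only on $(n,\alpha,\beta)$, such that under Assumption $(A)$, for every $0<\delta<1$, there is an event $\mathcal E_\delta$ of probability at least $1-\delta$ on which the following holds. For every even $J\ge2$,
\begin{equation}\label{eq:tail}
\max_i\|f^i-f^i_J\|\le C\delta^{-1}(8/K)^J,
\end{equation}
and every $J$-admissible operator $L'$ satisfies
\begin{equation}\label{eq:core}
\|G-G'\|\le C2^{-J}+C\delta^{-1}256^{-J}\big(1+K^J\mathcal R_J\big),\qquad\mathcal R_J\triangleq\max_i\|A'_JB_Jf^i_J-f^i_J\| .
\end{equation}
\end{theorem}

The event does not depend on $L'$, so that $L'$ may be selected after seeing the data.

\begin{proof}
We use a small parameter $0<\theta\le e^{-\lambda}$. It is fixed in step 6), and $K$ is then taken large depending on $\theta$. Until that point, \emph{all constants are independent of $\theta$ and $K$}.

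\step{1) Preliminaries.}
We identify a $K$-tuple of elements of $V_j$ with a linear map $\R^K\to V_j$. Define
\[
U_j\triangleq(K^jB_jf^i_j)_{i\le K},\qquad S_j\triangleq B_jN_j,\qquad T_j\triangleq B_{j+1}A_j=\Pi_{j+1}P_jI_j:V_j\to V_{j+1}.
\]
Then $U_0=0$, and \eqref{eq:sources} gives
\begin{equation}\label{eq:rec}
U_{j+1}=Y_{j+1}+S_{j+1}Z_{j+1},\qquad Y_{j+1}\triangleq KT_jU_j .
\end{equation}
If $\mathcal F_j$ is the sigma-algebra generated by $Z_1,\dots,Z_j$, then $Y_j$ is $\mathcal F_{j-1}$-measurable. By \eqref{eq:A} with $w=1$, both $S_j$ and $S_j^{-1}$ have norm at most $C$ on $(V_j,|\cdot|_j)$. By Lemma \ref{lem:sing}, the identity from the global to the strong norm has bounded Hilbert-Schmidt norm. Hence $\E(\ns{S_jZ^i_j}{j,x})^2\le C$. By the equivalence of Gaussian moments,
\begin{equation}\label{eq:omega}
\omega_j(x)\triangleq1+\Big(\frac1K\sum_{i\le K}\big(\ns{S_jZ^i_j}{j,x}\big)^2\Big)^{1/2}\qquad\text{satisfies}\qquad\E\,\omega_j(x)^3\le C .
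\end{equation}
Finally, Lemma \ref{lem:I} and \eqref{eq:PQ} yield
\begin{equation}\label{eq:T}
\ns{T_jg}{j+1,y}\le C\nw{g}{j,y}\le Ce^{4\lambda|y-x|_\infty/h_j}\nw{g}{j,x}.
\end{equation}

\step{2) Passing the error to the next coarser grid.}
Let $L'$ be $J$-admissible, and set $E_j\triangleq A_j-A'_j$ for $j\le J$. Consider the linear functional $g\in V_j\mapsto(E_jg)(x)$. We denote its norm by $e_j(x)$ when $V_j$ carries $\ns{\cdot}{j,x}$, and by $\bar e_j(x)$ when $V_j$ carries $\nw{\cdot}{j,x}$. Thus $e_j\le\bar e_j$. We also let $r_j(x)$ be the Euclidean norm of the vector $((E_jU^i_j)(x))_{i\le K}$.

Let $j<J$. On $V_{j+1}$ we have $Q'_j=A'_j\Pi_jB'_{j+1}$, and therefore
\begin{equation}\label{eq:schur}
Q'_jE_{j+1}T_j=A'_j\Pi_j(B'_{j+1}-B_{j+1})A_j=A'_j(B'_j-B_j)A_j=E_j .
\end{equation}
For $g\in V_{j+1}$, estimate \eqref{eq:PQ} and the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^1}$ give
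\begin{equation}\label{eq:Qpoint}
|(Q'_jg)(x)|\le Ch_j^{-n/2}\big\|e^{-8\lambda|\cdot-x|_\infty/h_j}g\big\|\le Ch_j^{-n}\int_\Omega e^{-8\lambda|y-x|_\infty/h_j}|g(y)|\dd y .
\end{equation}
Let $\mu_j(x,\mathrm dy)$ be the probability measure on $\Omega$ with density proportional to $e^{-4\lambda|y-x|_\infty/h_j}$. Its normalizing constant lies between $ch_j^n$ and $Ch_j^n$. From \eqref{eq:T}, \eqref{eq:schur}, and \eqref{eq:Qpoint},
\begin{equation}\label{eq:ebar}
\bar e_j(x)\le C\int e_{j+1}(y)\,\mu_j(x,\mathrm dy).
\end{equation}
In addition, \eqref{eq:rec} and \eqref{eq:schur} give $E_jU_j=K^{-1}Q'_jE_{j+1}(U_{j+1}-S_{j+1}Z_{j+1})$. Hence
\begin{equation}\label{eq:r}
r_j(x)\le CK^{-1/2}\int\omega_{j+1}(y)\,(e_{j+1}+r_{j+1})(y)\,\mu_j(x,\mathrm dy).
\end{equation}

\step{3) The gain provided by the data.}
We call $(j,x)$ \emph{crowded} if more than $K/2$ singular values of $Y_j:\R^K\to(V_j,\nw{\cdot}{j,x})$ exceed $1$. Suppose that $(j,x)$ is not crowded, and condition on $\mathcal F_{j-1}$. Let $F\subseteq\R^K$ be the spectral subspace of $Y_j^*Y_j$ for the eigenvalues in $[0,1]$. Its dimension is $m\ge K/2$. If $v_1,\dots,v_m$ is an orthonormal basis of $F$, the vectors $\zeta_l\triangleq Z_jv_l$ are independent standard Gaussian vectors of $(V_j,|\cdot|_j)$.

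We now argue as in Maurey's empirical method \cite{Pis}. With $(\cdot,\cdot)_j$ the inner product of $|\cdot|_j$, define
\[
q(g)\triangleq\frac1m\sum_{l\le m}(\zeta_l,S_j^{-1}g)_j\,v_l\in F,\qquad g\in V_j .
\]
This linear map does not depend on the basis. We have $\E|q(g)|^2\le C|g|_j^2/K$ and $\nw{Y_jq(g)}{j,x}\le|q(g)|$. Moreover, $S_jZ_jq(g)$ is the average of the $m$ independent vectors $(\zeta_l,S_j^{-1}g)_jS_j\zeta_l$. Each of them has mean $g$ and, by the Cauchy-Schwarz inequality and step 1), second moment at most $C|g|_j^2$ in the weak norm. Consequently,
\begin{equation}\label{eq:maurey}
\E\Big[\big(|q(g)|+\nw{U_jq(g)-g}{j,x}\big)^2\ \Big|\ \mathcal F_{j-1}\Big]\le C|g|_j^2/K .
\end{equation}

Define $R\ge1$ by $e^{-\lambda R}=\theta$. We call $(j,x)$ \emph{good} if it is not crowded and
\[
|q(g)|+\nw{U_jq(g)-g}{j,x}\le\theta^4|g|_j\qquad\text{for all }g\in V_{j,x,R}.
\]
Sum \eqref{eq:maurey} over a $|\cdot|_j$-orthonormal basis of $V_{j,x,R}$, and apply Markov's inequality. For $K$ large enough,
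\begin{equation}\label{eq:fail}
\mathbb P\big((j,x)\text{ is neither crowded nor good}\ \big|\ \mathcal F_{j-1}\big)\le C(4R+2)^n\theta^{-8}K^{-1}\le\theta^3 .
\end{equation}

Suppose that $(j,x)$ is good and $\ns{g}{j,x}\le1$. Lemma \ref{lem:cut} provides $g_1\in V_{j,x,R}$ with $|g_1|_j\le C\theta^{-3}$ and $\nw{g-g_1}{j,x}\le C\theta$. Then $\nw{g-U_jq(g_1)}{j,x}\le C\theta$ and $|q(g_1)|\le C$. It follows that
\[
e_j(x)\le C\big(\theta\,\bar e_j(x)+r_j(x)\big).
\]
Set $\theta_j(x)\triangleq\theta$ if $(j,x)$ is good, and $\theta_j(x)\triangleq1$ otherwise. If $K^{-1/2}\le\theta$, then \eqref{eq:ebar} and \eqref{eq:r} yield, for all $x$ and $1\le j<J$,
\begin{equation}\label{eq:onestep}
(e_j+r_j)(x)\le C\,\theta_j(x)\int\omega_{j+1}(y)\,(e_{j+1}+r_{j+1})(y)\,\mu_j(x,\mathrm dy).
\end{equation}
Neither $\theta_j$ nor $\omega_{j+1}$ depends on $L'$.

\step{4) Few levels are crowded.}
We use a volume argument, in the spirit of the dimension bounds for harmonic functions of polynomial growth \cite{CM,Li}. Fix points $x_0,\dots,x_J\in\Omega$. Write $d_k\triangleq|x_{k+1}-x_k|_\infty/h_k$ and $\omega_k\triangleq\omega_k(x_k)$, and let $\nu$ be the number of $k\in\{1,\dots,J\}$ such that $(k,x_k)$ is crowded. We regard $U_k$ and $Y_k$ as maps into $(V_k,\nw{\cdot}{k,x_k})$, and we set
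\[
\Phi(U)\triangleq\sum_{i\le K}\log\max(1,s_i(U)).
\]
By \eqref{eq:T} and Lemma \ref{lem:sing}, the singular values of $KT_k$ between the weak norms of levels $k$ and $k+1$ are at most $CKe^{4\lambda d_k}\exp(-c\,i^{1/n})$, where we take $C\ge1$. Let $m\le K$ be the number of singular values of $Y_{k+1}$ which exceed $1$. The first inequality in \eqref{eq:horn} gives
\[
\Phi(Y_{k+1})=\sum_{i\le m}\log s_i(Y_{k+1})\le\Phi(U_k)+K\log\big(CKe^{4\lambda d_k}\big)-c\,m^{1+1/n}.
\]
Since $1+s_1(S_{k+1}Z_{k+1})\le\sqrt K\,\omega_{k+1}$, the second one gives
\[
\Phi(U_{k+1})\le\Phi(Y_{k+1})+K\log\big(\sqrt K\,\omega_{k+1}\big).
\]
We sum over $k$, using $\Phi(U_0)=0$ and $\Phi(U_J)\ge0$. As $m>K/2$ at each crowded level,
\[
\nu\le CK^{-1/n}\sum_{k<J}\log\big(CK^{3/2}e^{4\lambda d_k}\omega_{k+1}\big).
\]
Put $\sigma\triangleq3CK^{-1/n}\log(1/\theta)$. For $K$ large enough, $\sigma\le1$ and $K^{3\sigma/2}\le2$. Therefore,
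\begin{equation}\label{eq:crowd}
\theta^{-3\nu}\le\prod_{k<J}\big(CK^{3/2}e^{4\lambda d_k}\omega_{k+1}\big)^\sigma\le\prod_{k<J}2Ce^{4\lambda d_k}\omega_{k+1}.
\end{equation}

\step{5) Multiplying the gains.}
Keep the points fixed and let $j\triangleq J/2$. Let $\nu'$ be the number of $k\in\{1,\dots,J\}$ such that $(k,x_k)$ is neither crowded nor good. Then
\[
\prod_{k=j}^{J-1}\theta_k(x_k)\,\omega_{k+1}\le\theta^{J/2}\,\theta^{-\nu}\,\theta^{-\nu'}\prod_{k=1}^J\omega_k .
\]
By \eqref{eq:fail} and successive conditioning, $\E\,\theta^{-3\nu'}\le2^J$. The variables $\omega_k$ are independent. So \eqref{eq:omega}, \eqref{eq:crowd}, and H\"older's inequality with three equal exponents give
\begin{equation}\label{eq:path}
\E\prod_{k=j}^{J-1}\theta_k(x_k)\,\omega_{k+1}\le C^J\theta^{J/2}\exp\Big(\frac{4\lambda}3\sum_{k<J}d_k\Big).
\end{equation}
Now draw the points at random, independently of the sources: $x_0=\dots=x_j$ is uniform on $\Omega$, and $x_{k+1}$ has law $\mu_k(x_k,\cdot)$ for $k\ge j$. Let $M_J$ be the average over these points of the product in \eqref{eq:path}. It depends only on $L$ and on the sources. Since $\int e^{4\lambda|y-x|_\infty/(3h_k)}\mu_k(x,\mathrm dy)\le C$, Fubini's theorem gives
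\begin{equation}\label{eq:M}
\E M_J\le C^J\theta^{J/2}.
\end{equation}
On the other hand, iterating \eqref{eq:onestep} shows that, for every $J$-admissible $L'$,
\begin{equation}\label{eq:iter}
\int_\Omega e_j(x)\dd x\le C^JM_J\sup_\Omega\,(e_J+r_J).
\end{equation}

\step{6) End of the proof.}
Apply \eqref{eq:A} to $A_J$ and $A'_J$, with $w=e^{-\lambda|\cdot-x|_\infty/h_J}$ and $g'$ the indicator of the cell containing $x$. This gives $e_J(x)\le Ch_J^{-1}$. Also, $E_JU^i_J=K^J(f^i_J-A'_JB_Jf^i_J)$, so that $r_J(x)\le h_J^{-n/2}K^{J+1/2}\mathcal R_J$. For $g\in V_j$, Lemma \ref{lem:I} gives
\[
\|E_jg\|\le h_j^{-n/2}\|E_jg\|_{L^1}\le h_j^{-n/2}|g|_j\int_\Omega e_j\le Ch_j^{-n-1}\|g\|\int_\Omega e_j .
\]
We have $B'_j-B_j=B'_jE_jB_j$ and $h_j=2^{-J}$. Hence \eqref{eq:basic} and \eqref{eq:iter} yield
\[
\|G-G'\|\le C2^{-J}+C_*^JM_J\big(1+K^{J+1/2}\mathcal R_J\big),
\]
with $C_*$ independent of $\theta$ and $K$. By \eqref{eq:M}, we can fix $\theta$ so small that $C_*^J\,\E M_J\le512^{-J}$ for all $J$. We then fix $K$ as large as steps 3) and 4) require.

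The variable $\Xi_1\triangleq\sum_{J\text{ even}}256^JC_*^JM_J$ has mean at most $1$. The variable $\Xi_2\triangleq\sum_{i,k}8^{-k}\|N_kZ^i_k\|$ has mean at most $CK$, and $\|f^i-f^i_J\|\le(8/K)^J\Xi_2$. By Markov's inequality, the event $\mathcal E_\delta\triangleq\{\Xi_1\le2/\delta,\ \Xi_2\le2CK/\delta\}$ has probability at least $1-\delta$. Both \eqref{eq:tail} and \eqref{eq:core} hold on it.
\end{proof}

From now on $K$ is fixed, constants may depend on it, and $\gamma\triangleq1/\log_2K$. We set
\[
\eta_J\triangleq16^J\Big(K^{-J}+\max_i\|f^i-f^i_J\|\Big).
\]
On $\mathcal E_\delta$ we have $K^J\eta_J\le C\delta^{-1}128^J$. Thus \eqref{eq:core} gives the implication
\begin{equation}\label{eq:use}
\mathcal R_J\le C'\eta_J\quad\Longrightarrow\quad\|G-G'\|\le C(1+C')\,\delta^{-2}2^{-J}.
\end{equation}

\begin{theorem}\label{thm:holder}
On $\mathcal E_\delta$, for every $(a,b)\in\Coef$, the operator $G'=(L^{a,b})^{-1}$ satisfies
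\[
\|G-G'\|\le C\delta^{-2}\max_{i\le K}\|Gf^i-G'f^i\|^\gamma .
\]
\end{theorem}

\begin{proof}
Let $\Delta\triangleq\max_i\|Gf^i-G'f^i\|$. We have
\[
A'_JB_Jf^i_J-f^i_J=A'_J\Pi_J(G-G')\big(f^i-(f^i-f^i_J)\big).
\]
By \eqref{eq:basic}, $\mathcal R_J\le C\eta_J$ whenever $\Delta\le K^{-J}$. If $0<\Delta\le K^{-2}$, apply \eqref{eq:use} with the largest such even $J$, for which $2^{-J}\le4\Delta^\gamma$. If $\Delta=0$, let $J\to\infty$. If $\Delta>K^{-2}$, the claim follows from $\|G-G'\|\le C$.
\end{proof}

\begin{remark}
In particular, almost surely, the exact solutions $u^1,\dots,u^K$ determine $L$ among all operators with coefficients in $\Coef$. They then determine $a_*+a_*^\top$ almost everywhere. Indeed, for $\chi\in C_c^\infty(\Omega)$ and $u_m=\chi\cos(m\,\xi\cdot x)$, we have $2m^{-2}\scal{Lu_m}{u_m}\to\int\chi^2\,\xi\cdot a_*\xi$ as $m\to\infty$.
\end{remark}

\subsection{The infinite-dimensional learning problem and its accuracy}

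Suppose that we are given $\widehat u^i\in H$ with $\|\nabla(\widehat u^i-u^i)\|\le\Delta$. The errors are arbitrary and may depend on the sources.

\begin{definition}
The infinite-dimensional learning problem is
\[
\textnormal{LP}\qquad\min_{(a,b)\in\Coef}\ \sum_{i\le K}\|L^{a,b}\widehat u^i-f^i\|_{H^*}^2 .
\]
\end{definition}

The cost is convex and weak-$*$ lower semi-continuous, so LP has a solution. It need not be unique.

\begin{theorem}\label{thm:LP}
On $\mathcal E_\delta$, the solution operator $\widehat G$ of every solution $(\widehat a,\widehat b)$ to \textnormal{LP} satisfies $\|\widehat G-G\|\le C\delta^{-2}\Delta^\gamma$.
\end{theorem}

\begin{proof}
At $(a_*,b_*)$, the residuals are $L(\widehat u^i-u^i)$. The minimum is therefore at most $C\Delta^2$. The energy estimate for the fitted operator gives
\[
\|\nabla(\widehat Gf^i-\widehat u^i)\|\le\alpha^{-1}\|f^i-L^{\widehat a,\widehat b}\widehat u^i\|_{H^*}\le C\Delta .
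\]
Thus $\|\widehat Gf^i-Gf^i\|\le C\Delta$, and Theorem \ref{thm:holder} applies.
\end{proof}

The fitted coefficients also reproduce the law of \eqref{eq:SDE}, in the metric used in \cite{BR}, for all initial densities at once.

\begin{corollary}
For $p_0\in L^2$, let $p(t)=e^{-tL^*}p_0$ solve the Fokker-Planck equation with absorbing boundary, and let $\widehat p$ be its counterpart for $(\widehat a,\widehat b)$. On $\mathcal E_\delta$, for every $p_0$,
\[
\int_0^\infty\|\widehat p(t)-p(t)\|^2\dd t\le C\delta^{-2}\Delta^\gamma\|p_0\|^2 .
\]
\end{corollary}

\begin{proof}
Let $z$ be purely imaginary, and write $\widehat L=L^{\widehat a,\widehat b}$. Test $(z+L)u=g$ with $\bar u$, and use $|\operatorname{Im}\scal{Lu}{\bar u}|\le C\operatorname{Re}\scal{Lu}{\bar u}$. This gives $\|(z+L)^{-1}\|\le C/|z|$. Hence $(1+zG)^{-1}=1-z(z+L)^{-1}$ is uniformly bounded, and likewise for $\widehat L$. Consequently,
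\[
(z+L)^{-1}-(z+\widehat L)^{-1}=(1+z\widehat G)^{-1}(G-\widehat G)(1+zG)^{-1}
\]
has norm at most $C\min(\|G-\widehat G\|,1/|z|)$. By Plancherel's theorem in time, the integral is at most $C\|G-\widehat G\|\,\|p_0\|^2$.
\end{proof}

\subsection{The finite-dimensional learning problem and its accuracy}

With rough coefficients, no fixed grid resolves $\nabla u^i$ uniformly over $\Coef$. We therefore turn to data which consist only of noisy cell averages. Let $J\ge2$ be even, set $\varepsilon\triangleq2^{-J}$, and suppose that we are given $y^i\in V_J$ with
\begin{equation}\label{eq:noise}
\|y^i-\Pi_Ju^i\|\le K^{-J}=\varepsilon^{1/\gamma},\qquad i=1,\dots,K .
\end{equation}

\begin{definition}
The finite-dimensional learning problem is
\[
\textnormal{LP}_J\qquad\min_{A\in\Feas_J}\ \sum_{i\le K}\|Ay^i-\Pi_Jf^i\|^2 .
\]
\end{definition}

\begin{theorem}\label{thm:LPJ}
Under Assumption $(A)$, on the event $\mathcal E_\delta$, the following holds for all even $J\ge2$ and all data satisfying \eqref{eq:noise}. If the cost of $\widehat A\in\Feas_J$ is within $K^{-2J}$ of the minimum of $\textnormal{LP}_J$, then
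\[
\|G-\widehat A^{-1}\Pi_J\|\le C\delta^{-2}\varepsilon .
\]
\end{theorem}

\begin{proof}
Every $A\in\Feas_J$ satisfies $\|A\|\le C16^J$. Hence the difference
\[
(Ay^i-\Pi_Jf^i)-(AB_Jf^i_J-f^i_J)=A(y^i-\Pi_Ju^i)+(A\Pi_JG-\Pi_J)(f^i-f^i_J)
\]
has norm at most $C\eta_J$. For $A=A_J\in\Feas_J$, the second term on the left vanishes. So the minimum of $\textnormal{LP}_J$, and thus the cost of $\widehat A$, is at most $C\eta_J^2$. Taking $A=\widehat A$, we obtain $\|\widehat AB_Jf^i_J-f^i_J\|\le C\eta_J$.

Let $L'$ be the operator which Lemma \ref{lem:lift} associates with $\widehat A$. We have just shown that $\mathcal R_J\le C\eta_J$, so \eqref{eq:use} gives $\|G-G'\|\le C\delta^{-2}\varepsilon$. Finally, $\|G'-\widehat A^{-1}\Pi_J\|\le Ch_J$ by \eqref{eq:basic}.
\end{proof}

\begin{remark}[On Green's functions]
The works \cite{BT,BHT} measure the error on the Green's function for $n\le3$. The embedding $H\subseteq L^2$ has singular values $O(i^{-1/n})$. Hence $G$, $\widehat A^{-1}\Pi_J=\Pi_JG'\Pi_J$, and their difference have singular values $O(i^{-2/n})$. An error $\varepsilon$ in operator norm thus gives an error $O(\varepsilon^{1-n/4})$ for the kernel in $L^2(\Omega\times\Omega)$, with the same $K$ solutions.
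\end{remark}

\section{Computational Considerations}\label{sec:comp}

\noindent\textbf{Problem reformulation.}
Let $\Gamma_w$ and $\Gamma'_w$ be the matrices of the quadratic forms $\|w\nabla I_Jg\|^2$ and $\|w^{-1}\D I_Jg\|^2$ on $V_J$. They are sparse and do not depend on the data. The constraint $A\in\Feas_J$ reads
\[
\tfrac12(A+A^\top)\succeq C_1^{-1}N_J,\qquad\begin{pmatrix}C_1\Gamma_w&A^\top\\A&C_1\Gamma'_w\end{pmatrix}\succeq0,
\]
for each weight $w$ in the definition of $\Feas_J$. Since the cost is a convex quadratic, $\textnormal{LP}_J$ is a semi-definite program. The matrix $N_J$ is strictly feasible, because $C_1\ge2$.

\vspace{5pt}
\noindent\textbf{Size of the problem.}
The space $V_J$ has dimension $\varepsilon^{-2n}$. To reach precision $O(\varepsilon)$, the method uses:
\begin{enumerate}
\item $K=O(1)$ non-adaptive solutions of \eqref{eq:PDE}, and no solution of the adjoint equation;
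\item $K\varepsilon^{-2n}$ cell averages, each with error at most $\varepsilon^{1/\gamma}$;
\item one program with $\varepsilon^{-4n}$ unknowns and $O(\varepsilon^{-2n-2})$ matrix inequalities of size at most $2\varepsilon^{-2n}$.
\end{enumerate}
The improvement over \cite{SO} concerns the number of solutions and the absence of symmetry. The reconstruction in \cite{SO} is much cheaper to compute than ours, and the constant $K$ given by our proof is large.

\section{Conclusion and Perspectives}\label{sec:concl}

A convex fit of the Kolmogorov equation to a bounded number of random solutions recovers its solution operator to arbitrary precision, with H\"older stability, for bounded measurable coefficients.

Several questions remain. We do not know the smallest possible $K$, nor whether one deterministic family of sources works for all coefficients. We have treated only the cube with Dirichlet conditions. Finally, it would be interesting to handle parabolic equations with rough time-dependent coefficients, for which algebraic bounds are proved in \cite{BKST}. This would require a space-time version of Theorem \ref{thm:coarse}.

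\section{Details on Coarse-Graining}\label{sec:details}

\begin{proof}[Proof of Theorem \ref{thm:coarse}]
We drop the index $j$ and set $\tau\triangleq h^{-2}$. Constants depend only on $(n,\alpha,\beta,\kappa)$.

\step{1) Unweighted bounds.}
By the Lax-Milgram theorem, $G$ and $G^*$ are bounded from $L^2$ to $H$. With \eqref{eq:poinc}, this proves the first two bounds in \eqref{eq:basic}. For $g\in V$ and $u=Gg$, Lemma \ref{lem:I} gives
\[
\|g\|^2=\scal{Lu}{Ig}\le Ch^{-1}\|\nabla u\|\,\|g\| .
\]
Hence $\scal{Bg}{g}=\scal{Lu}{u}\ge ch^2\|g\|^2$. So $B$ is invertible and $\|A\|\le C\tau$. Next, let $u=GAg$, so that $\Pi u=g$ and $Iu=Ig$. Then $\scal{Ag}{g}=\scal{Lu}{u}\ge c\|\nabla Ig\|^2$, which is the first bound in \eqref{eq:A}.

\step{2) Two auxiliary operators.}
Equip $H$ with the norm $\|u\|_\tau^2\triangleq\|\nabla u\|^2+\tau\|u\|^2$, and $H^*$ with the dual norm $\|\cdot\|_{\tau,*}$. Thus
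\begin{equation}\label{eq:tau}
\|u\|\le h\|u\|_\tau,\qquad\|f\|_{\tau,*}\le h\|f\|,\qquad u\in H,\ f\in L^2 .
\end{equation}
By \eqref{eq:poinc}, the operator $\mathcal L\triangleq L+\tau\Pi$ is uniformly bounded and coercive for these norms. On $V$ we have $\mathcal LG=1+\tau B$, and therefore $\Pi\mathcal L^{-1}=(A+\tau)^{-1}$. Hence the operator
\[
\Sigma\triangleq\tau\Pi\mathcal L^{-1}\Pi+1-\Pi\quad\text{on }L^2
\]
has the uniformly bounded inverse $1+\tau^{-1}A\Pi$. From $Q\mathcal L=(A+\tau)\Pi$ we obtain
\begin{equation}\label{eq:Qformula}
Q=\tau\,\Sigma^{-1}\Pi\mathcal L^{-1}\quad\text{on }H^* .
\end{equation}

\step{3) Conjugation.}
We use the method of Combes and Thomas \cite{CT}. Complexify the spaces, let $\psi\triangleq|\cdot-x|_\infty/h$, and write $T_z\triangleq e^{z\psi}Te^{-z\psi}$ for an operator $T$ and $z\in\mathbb C$. These families are holomorphic in $z$.

Let $|z|\le\kappa$. Since $\psi$ oscillates by at most $1$ on each cell, $\Pi_z$ is uniformly bounded on $L^2$. Since $|\nabla\psi|\le h^{-1}$, Definition \ref{def:adm} with $w=e^{\psi\operatorname{Re}z}$ gives
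\[
|\scal{Le^{-z\psi}u}{e^{z\psi}v}|\le C\|u\|_\tau\|v\|_\tau .
\]
Thus $\mathcal L_z$ is uniformly bounded. By Cauchy's estimate, $\mathcal L_z-\mathcal L$ has norm at most $C|z|$ for $|z|\le\kappa/2$. A Neumann series then bounds $\mathcal L_z^{-1}$ on a smaller disc. By \eqref{eq:tau}, $\Sigma_z$ is uniformly bounded on that disc. The same argument bounds $\Sigma_z^{-1}$ on a still smaller disc $|z|\le8\lambda$. This defines $\lambda$.

\step{4) Weighted bounds.}
Let $w\in\W_j(8\lambda)$. By step 3), \eqref{eq:tau}, and \eqref{eq:Qformula}, we have $\|wQf\|\le Ch^{-1}\|wf\|_{\tau,*}$ for $f\in H^*$. Using \eqref{eq:tau} again, we obtain the second bound in \eqref{eq:PQ}, and also
\[
\|wQf\|_{\tau,*}\le C\|wf\|_{\tau,*}.
\]
For $u\in H$, the function $v\triangleq u-Pu$ satisfies $\Pi v=0$, so that $\mathcal Lv=Lv=(1-Q)Lu$. Definition \ref{def:adm} gives $\|wLu\|_{\tau,*}\le C\|w\nabla u\|$. Therefore,
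\[
\|w\nabla v\|\le C\|wv\|_\tau\le C\|w(1-Q)Lu\|_{\tau,*}\le C\|w\nabla u\| .
\]
This proves the first bound in \eqref{eq:PQ}. Finally, $\scal{Ag}{g'}=\scal{LPIg}{Ig'}$, so the second bound in \eqref{eq:A} follows from Definition \ref{def:adm} and \eqref{eq:PQ}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
Set $\kappa'\triangleq8\lambda_1$. Given a weight in $\W_J(\kappa')$, move $x$ to a nearest cell center and round $t$ to an integer toward zero. This changes the weight on $\Omega$ by a factor between $e^{-2}$ and $e^2$. So every $A\in\Feas_J$ satisfies \eqref{eq:A} for all $w\in\W_J(\kappa')$, with constant $e^4C_1$. Define
\[
\scal{L'u}{v}\triangleq\scal{A\Pi_Ju}{\Pi_Jv}+\scal{\nabla(u-I_Ju)}{\nabla(v-I_Jv)} .
\]
Then
\[
\scal{L'u}{u}\ge C_1^{-1}\|\nabla I_Ju\|^2+\|\nabla(u-I_Ju)\|^2\ge(2C_1)^{-1}\|\nabla u\|^2 ,
\]
and the weighted bound of Definition \ref{def:adm} follows from Lemma \ref{lem:I}. We may decrease $\alpha'$ and increase $\beta'$ so that $\alpha'\le\alpha$ and $\beta'\ge\beta$. For $g\in V_J$, the function $u=I_JA^{-1}g$ satisfies $I_Ju=u$ and $\Pi_Ju=A^{-1}g$, and hence $L'u=g$. Thus $B'_J=A^{-1}$.
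\end{proof}

\end{document}
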